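# An overlapping information linear-quadratic Stackelberg game with two leaders: open sets of coefficients with infinitely many equilibria and with none

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the scalar linear-quadratic (LQ) Stackelberg stochastic differential game of Si and Shi, which has two leaders, two followers and overlapping information. We show that neither uniqueness nor existence of its open-loop Stackelberg-Nash equilibrium is generic among games with constant coefficients. The 33-dimensional space of coefficients and horizons contains a nonempty open set on which the equilibria form an infinite-dimensional affine space, for every initial state. It contains another on which, for nonzero initial state, the leaders have no $\epsilon$-equilibrium for small $\epsilon$. On both sets all cost weights are positive, the followers' response is unique, and the same game has exactly one equilibrium under full information. We also give an explicit game which, when the leaders' control weight is positive and sufficiently small, fails to have a unique equilibrium for every horizon $T\ge 6/5$.

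**Keywords:** Stackelberg stochastic differential game, overlapping information, Riccati equation, indeterminacy, nonexistence

## 1 Introduction

In a Stackelberg game with several leaders, the leaders play a Nash game among themselves while anticipating the reaction of the followers. For LQ models, the usual theorem says that an equilibrium exists if certain Riccati equations are solvable and certain matrices are invertible. One may hope that these hypotheses are technical, and that the game has a unique equilibrium at least for almost all coefficients. This paper shows that the hope is unfounded under overlapping information, even for a scalar state and positive weights.

Yong [17] treated the stochastic LQ leader-follower game with controlled diffusion, and enlarged the leader's state to obtain a feedback representation. Shi, Wang and Xiong [10] considered overlapping information between one leader and one follower. Si and Shi [11] introduced the game with two leaders and two followers that we study here. Their Theorem 3.4 assumes that four coupled Riccati equations are solvable, and they left that solvability open. Riccati solvability is also a hypothesis in the recent work of Chen and Shi [3].

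Equilibria of LQ Nash games are known to fail in examples. Eisele [4] found deterministic games with no open-loop equilibrium and with several. Engwerda [5] characterized unique solvability on a finite horizon by the invertibility of one matrix. For constant coefficients its determinant is analytic, so the exceptional horizons are isolated and the exceptional games form a null set. In the stochastic case, Sun and Yong gave a Riccati equation with two solutions [12] and a game without open-loop equilibria [13]. For a stochastic game governed by quadratic backward equations, Wang [15] found a continuum of equilibria for particular payoffs, while uniqueness remains generic. Pang and Fukushima [9] exhibited nonexistence in static multi-leader games, where the leaders' problems are nonconvex. We know of no earlier finite-horizon, uniformly convex LQ game in which a continuum of open-loop equilibria survives every small change of its constant coefficients.

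We prove the following for the model of [11] with constant coefficients.

1. In an explicit game with a small positive control weight for the leaders, every horizon $T\ge6/5$ is exceptional (Theorem 3.1).
2. On a nonempty open set of coefficients and horizons, the equilibria form an infinite-dimensional space. For $x_0\ne0$, a continuum of them are state-estimate feedbacks with bounded gains (Theorem 3.2(i)).
3. On another nonempty open set, whatever the leaders play, one of them gains at least $cx_0^2$ by deviating, where $c>0$ depends on the game (Theorem 3.2(ii)).
4. Every game in these two sets has exactly one equilibrium under full information (Theorem 3.2(iii)).

The mechanism is as follows. The followers damp the shocks that they see and leave the others alone. Leaders with different weights therefore price the two kinds of shock differently. As a result, the matrix multiplying their controls in the first-order conditions can become singular at one instant. Near that instant the equilibrium operator resembles
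$$u\mapsto (t-t_0)u(t)-\mu\int_0^tu(s)\,ds .$$
For $\mu>1$ this operator annihilates $(t-t_0)_+^{\mu-1}$, wherever $t_0$ lies. Operators of this type were used by Kalisch [6] to produce intervals of eigenvalues.

Other ideas that we use also have precedents. Our dimension count is of the kind used by Blanchard and Kahn [1] on an infinite horizon. The passage of a Riccati solution through the singular instant is analogous to a canard at a folded node [14]. The splitting of the state by information corresponds to the four-term representation in [10, 11], and is standard in decentralized control [7]. Our proofs do not use the feedback formulas of [11].

Section 2 describes the game. Section 3 derives the equilibrium equations and constructs the examples. Section 4 concludes, and the longer proofs are collected in the Appendix.

## 2 Problem formulation

Let $(W_1,W_2,W_3)$ be a standard Brownian motion with augmented natural filtration $\mathcal F_t$, and put $W_0(t)=t$. The scalar state satisfies
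$$dx=\sum_{i=0}^3\Big(a_ix+\sum_{j=1}^4\beta_{ij}u_j\Big)dW_i,\qquad x(0)=x_0. \tag{2.1}$$
Player $j$ minimizes
$$J_j=\frac12\mathbb E\Big[\int_0^T(Q_jx^2+R_ju_j^2)\,dt+G_jx(T)^2\Big],\qquad Q_j,G_j\ge0,\quad R_j>0. \tag{2.2}$$
In [11], $(\beta_{i1},\dots,\beta_{i4})$ is written $(b_i,c_i,d_i,e_i)$. All coefficients here are constant, and we collect them in $\theta=(a_i,\beta_{ij},Q_j,R_j,G_j)\in\mathbb R^{32}$.

Let $\mathcal G^1_t$, $\mathcal G^2_t$ and $\mathcal G^0_t$ be the augmented filtrations of $(W_1,W_3)$, $(W_2,W_3)$ and $W_3$. Players 1 and 2 are the followers and observe $\mathcal G^1$. Players 3 and 4 are the leaders and observe $\mathcal G^2$. The space $\mathcal U_j$ consists of the square integrable real processes that are progressively measurable for the filtration of player $j$.

For given $(u_3,u_4)$, the followers play a Nash equilibrium in $\mathcal U_1\times\mathcal U_2$. It will be unique in all our games. Substituting it into $J_3,J_4$ gives the reduced costs $\hat J_3(u_3,u_4)$ and $\hat J_4(u_3,u_4)$. An *open-loop Stackelberg-Nash equilibrium*, or simply an equilibrium, is a zero of
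$$\operatorname{Reg}(u_3,u_4):=\max\Big\{\hat J_3(u_3,u_4)-\inf_{v\in\mathcal U_3}\hat J_3(v,u_4),\ \ \hat J_4(u_3,u_4)-\inf_{v\in\mathcal U_4}\hat J_4(u_3,v)\Big\}.$$
A pair with $\operatorname{Reg}\le\epsilon$ is an $\epsilon$-equilibrium. The *full information game* is obtained by giving all four players the filtration $\mathcal F$.

## 3 Main result

As in [11], $\hat\xi$, $\check\xi$ and $\check{\hat\xi}$ denote the conditional expectations of $\xi(t)$ given $\mathcal G^1_t$, $\mathcal G^2_t$ and $\mathcal G^0_t$. We write
$$\langle u,v\rangle=\mathbb E\int_0^Tu\cdot v\,dt,\qquad [x,y]_j=\mathbb E\Big[\int_0^TQ_jxy\,dt+G_jx(T)y(T)\Big].$$
Let $\mathcal L_jv$ be the solution of (2.1) when $x_0=0$, $u_j=v$ and the other controls vanish.

### 3.1 Problem of the followers

By convexity, $(u_1,u_2)$ is a Nash response if and only if
$$R_k\langle u_k,v_k\rangle+[x,\mathcal L_kv_k]_k=0\quad\text{for all }v_k\in\mathcal U_k,\ k=1,2. \tag{3.1}$$
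The bilinear form of this system on $\mathcal U_1\times\mathcal U_2$ is
$$\mathfrak a(u,v)=\sum_{k=1}^2\Big(R_k\langle u_k,v_k\rangle+[\mathcal L_1u_1+\mathcal L_2u_2,\mathcal L_kv_k]_k\Big).$$

**Assumption (F).** The form $\mathfrak a$ is coercive.

Under (F), the Lax-Milgram theorem gives a unique response. It is a bounded linear function of $(x_0,u_3,u_4)$. Hence $\hat J_j$ is a continuous quadratic functional, uniformly convex in $u_j$.

We call the followers *identical* if $\beta_{i1}=\beta_{i2}$ for all $i$ and $(Q_1,R_1,G_1)=(Q_2,R_2,G_2)$. In this case
$$\mathfrak a(u,u)=R_1\|u\|^2+[\mathcal L_1(u_1+u_2),\mathcal L_1(u_1+u_2)]_1,$$
so (F) holds. Such games also satisfy Assumptions 3.1–3.4 of [11].

By the standard estimate for linear SDEs, $\mathfrak a$ is norm continuous in $\theta$, uniformly for bounded $T$. Thus (F) holds for all $T\le2$ in a neighborhood of any $\theta$ with identical followers. The same is true under full information.

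### 3.2 Problem of the leaders

Following the state enlargement of [17, 11], give leader $j$ a multiplier $w_{jk}\in\mathcal U_k$ for the $k$th equation in (3.1), and put $y_{jk}=\mathcal L_kw_{jk}$. Consider the column vectors
$$X=(x,y_{31},y_{32},y_{41},y_{42}),\quad Y=(p_1,p_2,p_3,p_4),\quad U=(u_1,u_2,w_{31},w_{32},w_{41},w_{42},u_3,u_4).$$
Define constant matrices by
$$\begin{aligned}
B_iU&=\Big(\sum_j\beta_{ij}u_j,\ \beta_{i1}w_{31},\ \beta_{i2}w_{32},\ \beta_{i1}w_{41},\ \beta_{i2}w_{42}\Big),\\
D_iY&=(\beta_{i1}p_1,\ \beta_{i2}p_2,\ \beta_{i1}p_3,\ \beta_{i2}p_3,\ \beta_{i1}p_4,\ \beta_{i2}p_4,\ \beta_{i3}p_3,\ \beta_{i4}p_4),\\
\mathbf QX&=(Q_1x,\ Q_2x,\ Q_3x+Q_1y_{31}+Q_2y_{32},\ Q_4x+Q_1y_{41}+Q_2y_{42}),\\
\mathbf R&=\operatorname{diag}(R_1,R_2,R_1,R_2,R_1,R_2,R_3,R_4).
\end{aligned}$$
Define $\mathbf G$ like $\mathbf Q$, with $G_j$ in place of $Q_j$. Let $\iota$ be the first basis vector of $\mathbb R^5$. Each admissible $U$ determines $(X,Y,Z_1,Z_2,Z_3)$ through
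$$\left\{\begin{aligned}
dX&=\sum_{i=0}^3(a_iX+B_iU)\,dW_i,&X(0)&=x_0\iota,\\
-dY&=\Big(a_0Y+\sum_{i=1}^3a_iZ_i+\mathbf QX\Big)dt-\sum_{i=1}^3Z_i\,dW_i,&Y(T)&=\mathbf GX(T).
\end{aligned}\right. \tag{3.2}$$
Its *residual* is
$$r(U)=\mathbf RU+\mathbf E\Big[D_0Y+\sum_{i=1}^3D_iZ_i\Big], \tag{3.3}$$
where $\mathbf E$ conditions the first six rows on $\mathcal G^1_t$ and the last two on $\mathcal G^2_t$.

**Lemma 3.1.** *Assume (F). For each $(u_3,u_4)$, exactly one choice of the first six components of $U$ makes the first six components of $r(U)$ vanish. The last two components of $r(U)$ are then $\nabla_{u_3}\hat J_3$ and $\nabla_{u_4}\hat J_4$. In particular, the equilibria are in affine bijection with the zeros of $r$. The same holds under full information, with $\mathbf E$ omitted.*

From now on, a prime denotes differentiation in the remaining time $\tau=T-t$. Functions of $\tau$ are evaluated at $T-t$ when they multiply a process.

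We split the state according to the set $S\subset\{1,2\}$ of private noises on which it depends. Put $S_i=S\cup\{i\}$ for $i=1,2$, and $S_3=S$. The components of $U$ that can react to the part $S$ have indices
$$I_\emptyset=\{1,\dots,8\},\qquad I_{\{1\}}=\{1,\dots,6\},\qquad I_{\{2\}}=\{7,8\},\qquad I_{\{1,2\}}=\emptyset .$$
For matrices $P_S\in\mathbb R^{4\times5}$, set
$$N_S=\mathbf R+\sum_{i=1}^3D_iP_{S_i}B_i,\qquad H_S=D_0P_S+\sum_{i=1}^3a_iD_iP_{S_i},\qquad C_S=P_SB_0+\sum_{i=1}^3a_iP_{S_i}B_i .$$
The Riccati system, with gains $K_S\in\mathbb R^{8\times5}$, is
$$\left\{\begin{aligned}
&P_S'=2a_0P_S+\sum_{i=1}^3a_i^2P_{S_i}+\mathbf Q+C_SK_S,\qquad P_S(0)=\mathbf G,\\
&\text{the rows of }N_SK_S+H_S\text{ in }I_S\text{ vanish, and the rows of }K_S\text{ outside }I_S\text{ vanish.}
\end{aligned}\right. \tag{3.4}$$
It makes sense for every $\theta\in\mathbb R^{32}$. A *solution* has $P_S$ Lipschitz and $K_S$ bounded and measurable, and satisfies (3.4) almost everywhere. It is *regular* if the $I_S\times I_S$ block of $N_S$ is invertible at all times. A regular solution solves an ordinary differential equation, so on a compact interval it persists and varies smoothly under small changes of $\theta$.

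In our examples the three equations with $S\ne\emptyset$ have regular solutions. What remains is the following *common system* for $\mathcal G^0$-adapted processes, in which $V_i^\circ=a_iX^\circ+B_iU^\circ$:
$$\left\{\begin{aligned}
dX^\circ&=V_0^\circ\,dt+V_3^\circ\,dW_3,\qquad X^\circ(0)=x_0\iota,\\
-dY^\circ&=\Big(a_0Y^\circ+a_3Z^\circ+\sum_{i=1}^2a_iP_{\{i\}}V_i^\circ+\mathbf QX^\circ\Big)dt-Z^\circ dW_3,\qquad Y^\circ(T)=\mathbf GX^\circ(T),\\
0&=\mathbf RU^\circ+D_0Y^\circ+D_3Z^\circ+\sum_{i=1}^2D_iP_{\{i\}}V_i^\circ .
\end{aligned}\right. \tag{3.5}$$

**Lemma 3.2.** *Suppose that (3.4) has a solution on $[0,T]$ for $S\ne\emptyset$. Then every square integrable solution of (3.5) extends, linearly, to a zero $U$ of $r$ such that $(\check{\hat X},\check{\hat Y},\check{\hat U})=(X^\circ,Y^\circ,U^\circ)$.*

Suppose that $(P,K)$ also solves (3.4) for $S=\emptyset$, with associated matrices $N,H,C$. Put
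$$\phi=Y^\circ-PX^\circ,\qquad \psi=Z^\circ-PV_3^\circ,\qquad \tilde u=U^\circ-KX^\circ .$$
By Itô's formula, the last two lines of (3.5) are equivalent to
$$-d\phi=(a_0\phi+a_3\psi+C\tilde u)\,dt-\psi\,dW_3,\qquad \phi(T)=0,\qquad N\tilde u+D_0\phi+D_3\psi=0. \tag{3.6}$$
The zero solution of (3.6), extended by Lemma 3.2, gives the state-estimate feedback
$$U=K\check{\hat X}+K_{\{1\}}\big(\hat X-\check{\hat X}\big)+K_{\{2\}}\big(\check X-\check{\hat X}\big). \tag{3.7}$$

We also need the *transposed system*, obtained by replacing $(B_i,D_i,\mathbf Q,\mathbf G)$ with $(D_i^\top,B_i^\top,\mathbf Q^\top,\mathbf G^\top)$. Its initial state may be any vector of $\mathbb R^4$. This replacement sends $(P_S,N_S,H_S,C_S)$ to $(P_S^\top,N_S^\top,C_S^\top,H_S^\top)$, so regular solutions transpose to regular solutions. Lemma 3.2 and (3.6) hold for the transposed system with the same proofs.

### 3.3 Games with a singular instant

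Consider the state equation
$$dx=\big[a_0x+u_1+u_2+\kappa(u_3+\chi u_4)\big]dt+(a_1x+u_3+u_4)\,dW_1+(u_3+\chi u_4)\,dW_2, \tag{3.8}$$
with $\chi\ne1$. Put $\alpha=2a_0+a_1^2$, $\chi_3=1$ and $\chi_4=\chi$. For a constant $\pi\ge\max(\alpha,0)$, take
$$R_1=R_2=2,\quad G_1=G_2=\pi,\quad Q_1=Q_2=\pi(\pi-\alpha),\quad R_3=R_4=R,\quad G_3,G_4>0. \tag{3.9}$$
The value $R=0$ will serve as a starting point for perturbation. We now compute (3.4). Throughout, $j\in\{3,4\}$.

For $S=\{1,2\}$ the equation is $P'=\alpha P+\mathbf Q$. Its $(j,1)$ entry $\Pi_j$ satisfies $\Pi_j'=\alpha\Pi_j+Q_j$ and $\Pi_j(0)=G_j$.

For $S=\{1\}$ the equation is $P'=\alpha P+\mathbf Q-P\Sigma P$, where $\Sigma Y=\frac12(p_1+p_2,p_3,p_3,p_4,p_4)$. Substitution shows that its solution $\Phi$ is
$$\Phi X=\big(\pi x,\ \pi x,\ F_3x+\pi(y_{31}+y_{32}),\ F_4x+\pi(y_{41}+y_{42})\big),$$
where
$$F_j'=(\alpha-2\pi)F_j+Q_j,\qquad F_j(0)=G_j. \tag{3.10}$$
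We write $\mathbf F=\Phi\iota$.

For $S=\{2\}$, let $L_j$ be the $(j,1)$ entry of $P_{\{2\}}$, and let $n_3,n_4$ be the first entries of the last two rows of $K_{\{2\}}$. Put $s_1=a_1+n_3+n_4$ and $s_2=\kappa+n_3+\chi n_4$. Then
$$Rn_j+\Pi_js_1+\chi_jL_js_2=0,\qquad L_j'=(2a_0-\kappa^2)L_j+Q_j+a_1\Pi_js_1+\kappa L_js_2 . \tag{3.11}$$
Regularity means that the first pair of equations determines $(n_3,n_4)$. Once $L_3,L_4$ are known, the other entries of $P_{\{2\}}$ solve linear equations, first in rows 3, 4 and then in rows 1, 2. If $R=0$, a regular solution has $s_1=s_2=0$, so
$$L_j'=(2a_0-\kappa^2)L_j+Q_j,\qquad L_j(0)=G_j. \tag{3.12}$$

For $S=\emptyset$, the matrix $N_\emptyset$ does not involve $P=P_\emptyset$. It is block diagonal, with blocks $2I_6$ and
$$\big(R\delta_{jl}+F_j+\chi_j\chi_lL_j\big)_{j,l=3,4}. \tag{3.13}$$
Let a superscript in parentheses denote a row of a matrix, and put $v=K^{(7)}+K^{(8)}$ and $k=K^{(7)}+\chi K^{(8)}$. For $R=0$, the equation for $S=\emptyset$ reads
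$$\begin{aligned}
&P'=2a_0P+a_1^2\Phi+\mathbf Q-P\Sigma P+\kappa P\iota k+a_1\mathbf Fv,\\
&F_jv+\chi_jL_jk+\kappa\chi_jP^{(j)}+a_1\Phi^{(j)}=0 .
\end{aligned}$$
Divide the last two equations by $F_j$, subtract them, and use the one with $j=3$ to eliminate $v$. We obtain
$$P'=f+qk,\qquad \Delta k+h=0, \tag{3.14}$$
where $f$ is polynomial in $P$ with smooth coefficients, and
$$\begin{gathered}
\Delta=\frac{L_4}{F_4}(g-\chi),\qquad h=\kappa\eta P+a_1\zeta,\qquad q=\kappa P\iota-a_1m\mathbf F,\\
g=\frac{L_3F_4}{L_4F_3},\qquad m=\frac{L_3}{F_3},\qquad \eta=\Big(0,0,\frac1{F_3},-\frac{\chi}{F_4}\Big),\qquad \zeta=\frac{\Phi^{(3)}}{F_3}-\frac{\Phi^{(4)}}{F_4}.
\end{gathered} \tag{3.15}$$
Note that $\eta\mathbf F=1-\chi$ and $\zeta\iota=0$. A singular instant occurs when $g$ crosses the level $\chi$. This leads to the first theorem, which is proved in the Appendix.

**Theorem 3.1.** *Consider the game*
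$$dx=(x+u_1+u_2+u_3+9u_4)\,dt+(-x+u_3+u_4)\,dW_1+(u_3+9u_4)\,dW_2,$$
$$(Q_j)=(0,0,0,3),\qquad (G_j)=(3,3,1,1),\qquad (R_j)=(2,2,R,R).$$
*There is $R_0>0$ such that the following holds for all $R\in(0,R_0)$ and all $T\ge6/5$. For $x_0=0$ there is a continuum of equilibria. For every other $x_0$ there is either a continuum of equilibria or none.*

### 3.4 Two open sets of games

After a general perturbation, the controls also enter the coefficient of $dW_3$. Then $N_\emptyset$ depends on $P_\emptyset$, and the singular instant depends on the unknown solution. We therefore choose a game in which the Riccati solution can be followed up to that instant.

In (3.8)–(3.9), take $\sigma\in\{-1,1\}$, $\varepsilon\in[0,1]$ and
$$\kappa=\varepsilon,\quad a_1=\sigma\varepsilon,\quad a_0=-\frac{\varepsilon^2}2,\quad \pi=1,\quad Q_3=Q_4=2,\quad G_3=1,\quad G_4=2,\quad R=0. \tag{3.16}$$
Then $\alpha=0$, $F_3=1$ and $F_4=1+e^{-2\tau}$. By (3.12), $g=g_\varepsilon$ does not depend on $\chi$, and
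$$g_0(\tau)=\frac{(1+2\tau)(1+e^{-2\tau})}{2+2\tau}.$$
With $s=2\tau$, the derivative $g_0'$ has the sign of $1-(s^2+3s+1)e^{-s}$. The function $(s^2+3s+1)e^{-s}$ starts at 1, increases on $(0,1)$, and then decreases, crossing 1 between $s=2$ and $s=3$. So $g_0$ has a unique minimizer $\tau_*\in(1,3/2)$, and $\chi_*:=g_0(\tau_*)\in(0,1)$.

Let $\theta_*$ be the coefficient vector with $(\varepsilon,\chi)=(0,\chi_*)$. There $P_{\{2\}}=P_{\{1,2\}}$, and the leaders' block of $N_{\{2\}}$ has determinant $\Pi_3\Pi_4(1-\chi_*)^2>0$. Hence, for all $\theta$ near $\theta_*$, the equations (3.4) with $S\ne\emptyset$ have regular solutions on $[0,2]$.

**Lemma 3.3.** *For each $\sigma$ there are pairs $(\varepsilon,\chi)$ with $\varepsilon>0$, arbitrarily close to $(0,\chi_*)$, with the following properties.*

*(a) $\Delta>0$ on an interval $[0,\tau_0)$ with $\tau_0<2$, while $\Delta(\tau_0)=0$ and $\lambda:=-\Delta'(\tau_0)>0$.*

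*(b) The solution $P$ of (3.14) with $P(0)=\mathbf G$ exists and is bounded on $[0,\tau_0)$.*

*(c) Along this solution, $\liminf_{\tau\uparrow\tau_0}\kappa\eta q>\lambda$ if $\sigma=-1$, and $\liminf_{\tau\uparrow\tau_0}\kappa h\iota>\lambda$ if $\sigma=1$.*

The next lemma shows that such a solution passes through the singular instant in many ways, and that this survives perturbation.

**Lemma 3.4.** *Consider a system (3.14) with a matrix $f$, a column $q$, a row $h$ and a scalar $\Delta$. Suppose that these are smooth functions of $(\tau,P,\theta)$ for $\tau\in[0,2]$, $|P|\le\rho+1$ and $\theta$ near $\theta^\circ$, and that $P(0)$ depends continuously on $\theta$. Suppose that at $\theta=\theta^\circ$:*

- *$\Delta$ does not depend on $P$ and satisfies Lemma 3.3(a);*
- *$h=h_0(\tau)+h_1(\tau)P$ for rows $h_0,h_1$;*
- *the solution exists on $[0,\tau_0)$, with $|P|\le\rho$ and $\liminf_{\tau\uparrow\tau_0}h_1q>\lambda$.*

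*Then there is $T^\circ\in(\tau_0,2)$ with the following property. For all $(\theta,T)$ near $(\theta^\circ,T^\circ)$ and every row $k_T$ with $|k_T|\le1$, the system has a solution on $[0,T]$ with $P$ Lipschitz and $k$ bounded. Near $\tau=T$ we have $\Delta<0$, $k$ is continuous, and $k(T)=k_T$. If $P$ corresponds to $k_T=0$ and $\tilde P$ to a unit row, then $h_1(T)\big(\tilde P(T)-P(T)\big)\ne0$.*

We apply Lemma 3.4 to the Riccati equation when $\sigma=-1$, and to its transpose when $\sigma=1$. This gives the main theorem. Its proof and those of the lemmas are in the Appendix.

**Theorem 3.2.** *There are nonempty open sets $\mathcal O_\infty,\mathcal O_0\subset\mathbb R^{32}\times(0,2)$ on which all $Q_j,R_j,G_j$ are positive and (F) holds. Each contains games with identical followers, and they have the following properties.*

*(i) Let $(\theta,T)\in\mathcal O_\infty$. For every $x_0$, the equilibria form an infinite-dimensional affine space. More precisely, for some $s\in(0,T)$ there is an injective affine map from $L^2(\Omega,\mathcal G^0_s)$ into the set of equilibria. If $x_0\ne0$, a continuum of equilibria have the form (3.7) with bounded deterministic gains.*

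*(ii) Let $(\theta,T)\in\mathcal O_0$. There is $c=c(\theta,T)>0$ such that, for every $x_0$,*
$$\inf_{(u_3,u_4)\in\mathcal U_3\times\mathcal U_4}\operatorname{Reg}(u_3,u_4)\ge cx_0^2 .$$

*(iii) For $(\theta,T)\in\mathcal O_\infty\cup\mathcal O_0$ and every $x_0$, the full information game has exactly one equilibrium.*

**Remark 3.1.** By (ii), no Riccati system whose solvability yields an equilibrium for $x_0\neq0$ can be solvable on $\mathcal O_0$. Thus the solvability and invertibility hypotheses of [11, Theorem 3.4] cannot be removed, even after discarding a null or meager set of constant coefficients. By (i), requiring a bounded state-estimate feedback does not restore uniqueness.

**Remark 3.2.** The two leaders must act in different directions. Suppose that (F) holds and $\beta_{ij}=c_j\beta_i$ for $j=3,4$ and all $i$. After the followers respond, $x=\bar x+\mathcal Mv$, where $v=c_3u_3+c_4u_4$ and $\mathcal M$ is bounded and linear. The leaders' conditions are $R_j\langle u_j,w\rangle+c_j[x,\mathcal Mw]_j=0$ for all $w\in\mathcal U_3$. They determine $u_3,u_4$ from $v$, and reduce to minimizing
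$$\|v\|^2+\sum_{j=3}^4c_j^2R_j^{-1}[x,x]_j .$$
So there is exactly one equilibrium for every $T$. This covers a single active leader, and also two leaders who control only the drift.

## 4 Conclusion

With constant coefficients, the game of [11] has infinitely many equilibria on one open set of parameters and, for $x_0\ne0$, none on another. Each player's problem is uniformly convex, and both effects disappear in these games under full information. In contrast with deterministic LQ Nash games, the exceptional horizons can fill a half-line.

We have not estimated the size of the two open sets or the threshold $R_0$. It would also be interesting to know which equilibria in $\mathcal O_\infty$ arise as limits of discrete-time games.

## Appendix

### Proof of Lemma 3.1

Suppose that $-dp=(a_0p+\sum_{i\ge1}a_iz_i+b)\,dt-\sum_{i\ge1}z_i\,dW_i$ for a square integrable process $b$. Itô's formula gives
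$$\mathbb E\Big[\int_0^Tb\,\mathcal L_lv\,dt+p(T)(\mathcal L_lv)(T)\Big]=\Big\langle\beta_{0l}p+\sum_{i=1}^3\beta_{il}z_i,\ v\Big\rangle. \tag{A.1}$$
By (A.1), the first two rows of $r(U)=0$ are (3.1). The next four say that, for $j=3,4$, the pair $w_j=(w_{j1},w_{j2})$ satisfies
$$\mathfrak a(v,w_j)+[x,\mathcal L_1v_1+\mathcal L_2v_2]_j=0\quad\text{for all }v\in\mathcal U_1\times\mathcal U_2. \tag{A.2}$$
Both systems are uniquely solvable by (F).

Now vary $u_j$ by $v_j$, and let $v=(v_1,v_2)$ be the resulting variation of the response. Testing the variation of (3.1) against $w_j$ gives
$$\mathfrak a(v,w_j)+\sum_{k=1}^2[\mathcal L_jv_j,y_{jk}]_k=0.$$
Together with (A.2), this shows that the derivative of $\hat J_j$ in the direction $v_j$ is
$$R_j\langle u_j,v_j\rangle+[x,\mathcal L_jv_j]_j+\sum_{k=1}^2[y_{jk},\mathcal L_jv_j]_k .$$
By (A.1), this is the inner product of $v_j$ with the corresponding row of $r(U)$. Convexity of $\hat J_j$ in $u_j$ completes the proof. The argument is unchanged under full information. ∎

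### Proof of Lemma 3.2

Put $X^\emptyset=X^\circ$ and $U^\emptyset=U^\circ$, and write $V_i^S=a_iX^S+B_iU^S$. For $S\ne\emptyset$, set $U^S=K_SX^S$ and solve the linear system
$$dX^S=V_0^S\,dt+\sum_{i=1}^3\ \sum_{A\subset\{1,2\}:\,A_i=S}V_i^A\,dW_i,\qquad X^S(0)=0 .$$
For $i=1,2$, the process $X^{\{i\}}$ is $\mathcal G^i$-adapted. Hence $U=\sum_SU^S$ is admissible.

Conditioning on $\mathcal G^1_t$ removes the $dW_2$ integrals and commutes with the other integrals. So $(\hat X^{\{2\}},\hat X^{\{1,2\}})$ solves a homogeneous linear SDE with zero initial value. This and the symmetric argument give
$$\hat X^S=0\ \text{ if }2\in S,\qquad \check X^S=0\ \text{ if }1\in S. \tag{A.3}$$
Define
$$X=\sum_SX^S,\qquad Y=Y^\circ+\sum_{S\ne\emptyset}P_SX^S,\qquad Z_i=\mathbf 1_{\{i=3\}}Z^\circ+\sum_{S:\,S_i\ne\emptyset}P_{S_i}V_i^S .$$
By (3.4), the drift of $P_SX^S$ is $-\big(a_0P_SX^S+\sum_{i\ge1}a_iP_{S_i}V_i^S+\mathbf QX^S\big)$. Summing over $S$ gives (3.2). The last line of (3.5) gives
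$$\mathbf RU+D_0Y+\sum_{i=1}^3D_iZ_i=\sum_{S\ne\emptyset}(N_SK_S+H_S)X^S .$$
In each term, the rows in $I_S$ vanish by (3.4), and $\mathbf E$ annihilates the other rows by (A.3). Thus $r(U)=0$. The statement about conditional expectations, and the form (3.7), follow from (A.3). ∎

### Proof of Theorem 3.1

This is (3.8)–(3.9) with $a_0=\kappa=1$, $a_1=-1$, $\chi=9$ and $\alpha=\pi=3$. Thus
$$\Pi_3=e^{3\tau},\qquad \Pi_4=2e^{3\tau}-1,\qquad F_3=e^{-3\tau},\qquad F_4=1 .$$
For $R=0$, equation (3.12) gives $L_3=e^\tau$ and $L_4=4e^\tau-3$. Hence $g=e^{3\tau}/(4-3e^{-\tau})$. This function increases strictly from 1 to $\infty$. At $\tau=\log3$ we have $g=9$ and $g'/g=8/3$.

*Step 1: $P_{\{2\}}$ is regular on $[0,\infty)$ for small $R\ge0$.* Put $\bar L_j=e^{-\tau}L_j$, $\bar\Pi_j=e^{-3\tau}\Pi_j$, $\bar s_1=e^{3\tau}s_1$ and $\bar s_2=e^\tau s_2$. Then (3.11) becomes
$$\bar\Pi_j\bar s_1+\chi_j\bar L_j\bar s_2=-Rn_j,\qquad \bar L_j'=e^{-\tau}\big(Q_j-\bar\Pi_j\bar s_1+\bar L_j\bar s_2\big).$$
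Here $n_3,n_4$ are affine in $(\bar s_1,\bar s_2)$, with bounded coefficients.

Suppose that each $\bar L_j$ is within $1/10$ of its value for $R=0$. Then the matrix on the left is bounded, and its determinant satisfies $9\bar\Pi_3\bar L_4-\bar\Pi_4\bar L_3>5$. For small $R$, the algebraic equations therefore have a unique solution, and $\bar s_1,\bar s_2=O(R)$ uniformly in $\tau$. It follows that $\bar L_j'=e^{-\tau}(Q_j+O(R))$.

Since $e^{-\tau}$ is integrable, the distance $1/10$ is never reached. So the solution is global and regular, and $\bar L_j$ differs from its value for $R=0$ by $O(R)$ in $C^1[0,\infty)$.

*Step 2: there is exactly one singular instant.* The determinant of (3.13), multiplied by $e^{-\tau}$, equals
$$8(9F_3\bar L_4-F_4\bar L_3)+O(R)=8(9/g-1)+O(R)$$
in $C^1[0,\infty)$, where $g$ is the function computed above. For small $R$ it has exactly one zero $\tau_0$. This zero is simple, and it tends to $\log3<6/5$ as $R\to0$.

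*Step 3: behavior at $\tau_0$.* We seek deterministic solutions of (3.5) with $Z^\circ=0$ and $x_0=0$. Regard $\Xi=(X^\circ,Y^\circ)\in\mathbb R^9$ as a function of $\tau$. In this proof, let $v=u_3^\circ+u_4^\circ$ and $k=u_3^\circ+9u_4^\circ$.

The first six algebraic equations determine the first six components of $U^\circ$. The seventh determines $v$, whose coefficient is $F_3+9R/8>0$. As the last equation, take the seventh divided by $F_3$ minus the eighth divided by $F_4$. We are left with
$$\Xi'=\mathsf A\Xi+\mathsf qk,\qquad \Delta k+\mathsf h\Xi=0. \tag{A.4}$$
The coefficients are smooth in $(\tau,R)$, and $\Delta$ is a nonvanishing multiple of the determinant in Step 2.

For $R=0$, the elimination that gave (3.15) gives the same $\Delta$, together with
$$\mathsf h\Xi=a_1\zeta X^\circ+\kappa\eta Y^\circ,\qquad \mathsf q=(-\kappa\iota,\,-a_1m\mathbf F).$$
Thus $\mathsf h\mathsf q=-\kappa a_1m(1-\chi)=-8m$, while $\Delta'(\tau_0)=mg'/g=8m/3$. The number $\mu=-\mathsf h\mathsf q/\Delta'$ at $\tau_0$ is therefore 3 for $R=0$, and exceeds 2 for small $R$.

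Differentiating the constraint in (A.4) gives, near $\tau_0$,
$$(\tau-\tau_0)k'=(\mu-1+o(1))k+O(|\Xi|).$$
So there is a constant $c_1$ such that, as $\tau$ moves toward $\tau_0$ from either side, $|k|$ decreases whenever $|k|>c_1|\Xi|$. Also $|\Xi'|=O(|\Xi|+|k|)$. Gronwall's inequality, applied to $\max(|k|,c_1|\Xi|)$, shows that $k$ and $\Xi$ stay bounded. Hence every solution on either side has a limit at $\tau_0$, and this limit lies in $\ker\mathsf h(\tau_0)$. This space has dimension 8, because $\mathsf h\mathsf q\ne0$.

*Step 4: counting dimensions.* Let $T\ge6/5>\tau_0$. The solutions on $[0,\tau_0)$ with $Y^\circ=\mathbf GX^\circ$ at $\tau=0$ form a space of dimension 5. The solutions on $(\tau_0,T]$ with $X^\circ=0$ at $\tau=T$ form a space of dimension 4. Since $5+4>8$, some nonzero pair has equal limits at $\tau_0$.

This pair is a nonzero solution of (3.5), with $\Xi$ Lipschitz and $U^\circ$ bounded. Moreover $U^\circ\ne0$, since otherwise $X^\circ=0$ and then $Y^\circ=0$. Lemmas 3.2 and 3.1 give a nonzero equilibrium for $x_0=0$. By linearity, its multiples can be added to any equilibrium for any $x_0$. ∎

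### Proof of Lemma 3.3

Write $h=\varepsilon\bar h$ and $q=\varepsilon\bar q$, where $\bar h=\eta P+\sigma\zeta$ and $\bar q=P\iota-\sigma m\mathbf F$. Put $\Lambda=\varepsilon^2/\Delta$ and $\nu=(1-\chi)m$. While $\Delta>0$, we have
$$P'=f-\Lambda\bar q\bar h,\qquad \eta\bar q=\bar h\iota-\sigma\nu .$$
Define $(z,\omega)=(\bar h,\eta\bar q)$ if $\sigma=-1$, and $(z,\omega)=(\bar q,\bar h\iota)$ if $\sigma=1$. Then $\omega-\nu$ equals $z\iota$ or $\eta z$, respectively. In both cases,
$$z'=-\Lambda\omega z+E_1,\qquad \omega'=-\Lambda\omega(\omega-\nu)+E_2. \tag{A.5}$$
The terms $f,E_1,E_2$ are bounded when $P$ is bounded, uniformly for $\tau\in[0,2]$ and $(\varepsilon,\chi)$ near $(0,\chi_*)$. The quantity in (c) is $\varepsilon^2\omega$.

Let $\omega_0=(1-\chi_*)/4$. Since $m=L_3\ge1$, we may assume $\nu\ge3\omega_0$. Choose $c_0$ with $|\bar h|,|\bar q|\le c_0(1+|P|)$, and set
$$\rho_0=2+\max_{[0,2]}|\Phi|,\qquad \rho_1=(\rho_0+1)\exp\frac{c_0(c_0\rho_0+1)}{\omega_0}.$$
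Let $c_1$ bound $|f|,|E_1|,|E_2|$ on the set $1+|P|\le2\rho_1$. Choose $\ell\in(0,1)$ with $c_1\ell\le\min(1,\omega_0)$, and put $\tau_1=\tau_*-\ell/2$.

At $(\varepsilon,\chi)=(0,\chi_*)$ we have $\Delta>0$, $P=\Phi$ and $\omega\ge4\omega_0$ on $[0,\tau_1]$. By continuous dependence, for nearby parameters $\Delta>0$ on $[0,\tau_1]$, the solution exists there, and
$$1+|P(\tau_1)|\le\rho_0,\qquad \omega(\tau_1)\ge2\omega_0 .$$

Consider any interval $[\tau_1,\tau_2)$ of length at most $\ell$ on which $\Delta>0$. We claim that the solution exists on it, with
$$\omega\ge\omega_0,\qquad 1+|P|\le\rho_1. \tag{A.6}$$
As long as $1+|P|\le2\rho_1$, equation (A.5) gives $\omega'\ge-c_1$ whenever $0\le\omega\le2\omega_0$. Hence $\omega\ge\omega_0$. It follows that $|z|'\le-\omega_0\Lambda|z|+c_1$, and so
$$\omega_0\int\Lambda|z|\,d\tau\le c_0\rho_0+1.$$
Finally, $|P'|\le c_1+c_0\Lambda|z|(1+|P|)$, and Gronwall's inequality gives $1+|P|\le\rho_1$. The level $2\rho_1$ is therefore never reached, which proves the claim.

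Now fix $\varepsilon>0$ so small that $\min_{[0,2]}g_\varepsilon$ is close to $\chi_*$ and all minimizers lie within $\ell/4$ of $\tau_*$. The function $g_\varepsilon$ is analytic and nonconstant, so it has finitely many critical values on $[0,2]$. Let $\chi$ decrease to $\min g_\varepsilon$ through noncritical values, and let $\tau_0$ be the first time at which $g_\varepsilon=\chi$.

Then $\lambda>0$, and $\tau_0$ increases to the first minimizer, where $g_\varepsilon'=0$. So eventually $\tau_0\in(\tau_1,\tau_1+\ell)$ and $\lambda<\varepsilon^2\omega_0$. For such $\chi$, (a) holds, and (A.6) gives (b) and (c). ∎

### Proof of Lemma 3.4

*Step 1: the unperturbed gain is bounded.* At $\theta^\circ$, differentiating $\Delta k+h=0$ gives
$$\Delta k'=-(h_1q+\Delta')k-(h_0'+h_1'P+h_1f).$$
Near $\tau_0$, the factor $h_1q+\Delta'$ is bounded below by a positive constant, and the last term is bounded. So $|k|$ decreases whenever it is large, and $k$ is bounded on $[0,\tau_0)$. Hence $P$ has a limit $P_0$ at $\tau_0$, and $\gamma:=(h_1q)(\tau_0,P_0,\theta^\circ)>\lambda$.

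*Step 2: choice of constants.* For any $\theta$ and any input $k$, along a solution of $P'=f+qk$ we have
$$h'=\gamma k+e,\qquad \Delta'=d,$$
where
$$e:=\partial_\tau h+\partial_Ph[f+qk]-\gamma k,\qquad d:=\partial_\tau\Delta+\partial_P\Delta[f+qk].$$
Both $e$ and $d$ are affine in $k$. At $(\tau_0,P_0,\theta^\circ)$ neither depends on $k$: there $d=-\lambda$, and $e$ is a fixed row $e_0$.

Fix $\lambda_1\in(\lambda,\gamma)$. Choose $M\ge1$, larger than the bound of Step 1, with $(\gamma-\lambda_1)M>|e_0|$. On a neighborhood $\mathcal N$ of $(\tau_0,P_0,\theta^\circ)$ we then have
$$|e|<(\gamma-\lambda_1)M,\qquad -\lambda_1\le d\le-\lambda/2\qquad\text{whenever }|k|\le M. \tag{A.7}$$
Choose $\tau_-<\tau_0<T^\circ$ close to $\tau_0$, and then take $(\theta,T)$ close to $(\theta^\circ,T^\circ)$. By continuous dependence, the system has a solution on $[0,\tau_-]$ with $\Delta>0$ and $|k(\tau_-)|<M$.

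Let $\mathcal K$ be the set of measurable rows on $[\tau_-,T]$ with $|k|\le M$. For $k\in\mathcal K$, continue $P$ from $\tau_-$ by $P'=f+qk$. The interval is short, so the trajectory stays in $\mathcal N$. Put $\delta(\tau)=\Delta(\tau,P(\tau),\theta)$. We have $\delta(\tau_-)>0$. We also have $\delta(T)<0$, since $\Delta(T^\circ,\cdot,\theta^\circ)$ is a negative constant. By (A.7), $\delta$ has exactly one zero $\bar\tau$.

*Step 3: a map on $\mathcal K$.* With $e$ evaluated along this trajectory, solve
$$z'=-\gamma z/\delta+e \tag{A.8}$$
from both ends toward $\bar\tau$, with the data
$$z(\tau_-)=h(\tau_-,P(\tau_-),\theta),\qquad z(T)=-\delta(T)k_T .$$
At both ends $|z|\le M|\delta|$. At any point where $|z|>M|\delta|$, (A.7) gives
$$\begin{aligned}
(|z|-M|\delta|)'&\le-\gamma M+|e|+\lambda_1M<0&&\text{if }\tau<\bar\tau,\\
(|z|-M|\delta|)'&\ge\gamma M-|e|-\lambda_1M>0&&\text{if }\tau>\bar\tau .
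\end{aligned}$$
Thus $|z|\le M|\delta|$ on both sides. Consequently $\Psi(k):=-z/\delta$ belongs to $\mathcal K$, and $z$ is Lipschitz across $\bar\tau$, with $z'=\gamma\Psi(k)+e$.

*Step 4: a fixed point.* In the weak topology of $L^2$, the set $\mathcal K$ is convex, compact and metrizable. Let $k_n\rightharpoonup k$. Since the equation for $P$ is affine in $k$, the Arzelà-Ascoli theorem and uniqueness give $P_n\to P$ uniformly. Hence $\delta_n\to\delta$ uniformly and $e_n\rightharpoonup e$.

Any subsequence has a further subsequence along which $\Psi(k_n)\rightharpoonup\tilde k$ and $z_n\to\tilde z$ uniformly. In the limit, $\tilde z=-\delta\tilde k$ and $\tilde z'=\gamma\tilde k+e$, with the prescribed data at both ends. Uniqueness for (A.8) on each side of $\bar\tau$ gives $\tilde k=\Psi(k)$. So $\Psi$ is weakly continuous, and the Schauder-Tychonoff theorem provides a fixed point.

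At a fixed point, $z$ and $h(\tau,P(\tau),\theta)$ are Lipschitz functions with the same derivative and the same value at $\tau_-$. They coincide, so $\Delta k+h=0$. Near $T$, the function $k=-z/\delta$ is continuous and $k(T)=k_T$.

*Step 5: the last assertion.* At $\tau=T$ we have $h=-\Delta k_T$. Therefore
$$h_0(T)+h_1(T)P(T)=-\Delta(T^\circ,\cdot,\theta^\circ)\,k_T+o(1)\qquad\text{as }(\theta,T)\to(\theta^\circ,T^\circ),$$
uniformly over the solutions constructed. The assertion follows after shrinking the neighborhood. ∎

### Proof of Theorem 3.2

*Step 1: full information.* Consider (3.4) with a single unknown $P$ in place of all the $P_{S_i}$, and with $I=\{1,\dots,8\}$. At $\theta_*$ it is solved by $P=\Phi$, with zero gains for the leaders. The matrix $N$ has blocks $2I_6$ and $\big(F_j(1+\chi_j\chi_l)\big)_{j,l=3,4}$, and the second block has determinant $F_3F_4(1-\chi_*)^2>0$. So there is a regular solution on $[0,2]$ for all $\theta$ near $\theta_*$.

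For any $U$, put $\phi=Y-PX$, $\psi_i=Z_i-P(a_iX+B_iU)$ and $\tilde u=U-KX$. As in (3.6),
$$-d\phi=\Big(a_0\phi+\sum_{i\ge1}a_i\psi_i+C\tilde u\Big)dt-\sum_{i\ge1}\psi_i\,dW_i,\qquad \phi(T)=0,$$
and the full information residual is $N\tilde u+D_0\phi+\sum_{i\ge1}D_i\psi_i$.

If the residual vanishes, eliminating $\tilde u$ leaves a homogeneous linear backward equation with bounded coefficients. Such an equation has a unique square integrable adapted solution for each square integrable terminal value [8]. Hence $\phi$, $\psi_i$ and $\tilde u$ vanish. Conversely, $\tilde u=0$ gives zero residual. By Lemma 3.1, $U=KX$ is the unique equilibrium whenever (F) holds and $R_3,R_4>0$.

Fix an open neighborhood $\mathcal V$ of $\theta_*$ on which:

- the regular solution just described exists on $[0,2]$;
- the equations (3.4) with $S\ne\emptyset$ have regular solutions on $[0,2]$;
- (F) holds for all $T\le2$, under both information structures;
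- all weights other than $R_3,R_4$ are positive.

*Step 2: the open sets.* For each $\sigma$, choose $\theta^\circ\in\mathcal V$ by Lemma 3.3. Let $\rho$ bound the solution in part (b) of that lemma. We keep $\chi,F_3,F_4$ at their values for $\theta^\circ$.

For $\theta$ near $\theta^\circ$, consider the constraint $NK+H=0$ for $S=\emptyset$. Use $v=K^{(7)}+K^{(8)}$ and $k=K^{(7)}+\chi K^{(8)}$ as the last two unknowns. Replace the eighth equation by the seventh divided by $F_3$ minus the eighth divided by $F_4$. At $\theta^\circ$, the resulting matrix is
$$\operatorname{diag}\left(2I_6,\begin{pmatrix}F_3&L_3\\0&\Delta\end{pmatrix}\right).$$
Its leading $7\times7$ block remains invertible for $\tau\in[0,2]$, $|P|\le\rho+1$ and $\theta$ near $\theta^\circ$.

Block elimination now gives invertible matrices $E_L,E_R$, smooth in $(\tau,P,\theta)$, such that the last row of $E_R^{-1}K$ is $k$ and
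$$E_LNE_R=\operatorname{diag}(I_7,\Delta),\qquad E_LH=\begin{pmatrix}H^\flat\\h\end{pmatrix},\qquad CE_R=(C^\flat,\ q).$$
Put $f=2a_0P+\sum_{i\ge1}a_i^2P_{S_i}+\mathbf Q-C^\flat H^\flat$, with $S=\emptyset$. The Riccati equation for $S=\emptyset$ is then equivalent to (3.14), and its data reduce to (3.15) at $\theta^\circ$. Transposing the same identities shows that the Riccati equation of the transposed system is equivalent to
$$(P^\top)'=f^\top+h^\top l,\qquad \Delta l+q^\top=0, \tag{A.9}$$
with an unknown row $l$.

For $\sigma=-1$, Lemma 3.3 allows us to apply Lemma 3.4 to (3.14), with $h_1=\kappa\eta$. For $\sigma=1$, it allows us to apply Lemma 3.4 to (A.9), with $h_1=\kappa\iota^\top$. In each case, intersect the resulting open neighborhood of $(\theta^\circ,T^\circ)$ with $\{\theta\in\mathcal V,\ R_3>0,\ R_4>0\}$. Call the two sets $\mathcal O_\infty$ and $\mathcal O_0$, respectively.

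Raising only $R_3,R_4$ at $\theta^\circ$ shows that each set is nonempty and contains games with identical followers. Part (iii) follows from Step 1.

*Step 3: proof of (i).* For $b\in[-1,1]$, take $k_T=b\iota^\top$ in Lemma 3.4. The resulting Riccati solution gives an equilibrium of the form (3.7). Along it,
$$\mathbb E[u_3(t)+\chi u_4(t)]=k(T-t)\,\mathbb EX^\circ(t)\longrightarrow bx_0\qquad\text{as }t\downarrow0 .$$
So these equilibria are distinct when $x_0\ne0$.

Let $(P,K)$ and $(\tilde P,\tilde K)$ be the solutions for $b=0$ and $b=1$, and let $N,C$ refer to $P$. The difference $\Gamma=\tilde P-P$ satisfies $\Gamma(0)=0$ and $\Gamma(T)\ne0$. Subtracting the two Riccati systems gives
$$\begin{aligned}
&\Gamma'=(2a_0+a_3^2)\Gamma+C(\tilde K-K)+\Gamma(B_0+a_3B_3)\tilde K,\\
&N(\tilde K-K)+D_0\Gamma+D_3\Gamma(a_3I+B_3\tilde K)=0 .
\end{aligned} \tag{A.10}$$
Choose $s>0$ so small that $N$ is invertible for $t\in[0,s]$ and $\Gamma(T-s)w\ne0$ for some $w\in\mathbb R^5$. Given $\xi\in L^2(\Omega,\mathcal G_s^0)$, solve
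$$d\tilde X=(a_0I+B_0\tilde K)\tilde X\,dt+(a_3I+B_3\tilde K)\tilde X\,dW_3\quad\text{on }[s,T],\qquad \tilde X(s)=\xi w .$$
By (A.10), the processes
$$\phi=\Gamma\tilde X,\qquad \psi=\Gamma(a_3I+B_3\tilde K)\tilde X,\qquad \tilde u=(\tilde K-K)\tilde X$$
solve (3.6) on $[s,T]$. On $[0,s]$, substitute $\tilde u=-N^{-1}(D_0\phi+D_3\psi)$. Then solve the resulting linear backward equation with terminal value $\phi(s)=\xi\,\Gamma(T-s)w$.

Finally, solve the forward equation of (3.5) with $U^\circ=KX^\circ+\tilde u$. Lemmas 3.2 and 3.1 give an equilibrium that depends affinely on $\xi$. The equilibrium determines $U,X,Y$, and hence it determines
$$\check{\hat Y}(s)-P(T-s)\check{\hat X}(s)=\xi\,\Gamma(T-s)w .$$
So the map is injective, and (i) follows.

*Step 4: proof of (ii).* Lemma 3.4 gives two solutions $P^\dagger,\tilde P^\dagger$ of the transposed Riccati equation and a vector $w\in\mathbb R^4$ with
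$$c_*:=\iota^\top\big(\tilde P^\dagger(T)-P^\dagger(T)\big)w\ne0 .$$
By (3.6) and Lemma 3.2, each solution yields a zero of the transposed residual with initial state $w$. Let $(U^\dagger,X^\dagger,Y^\dagger,Z_i^\dagger)$ be the difference of the two. It has zero transposed residual, $X^\dagger(0)=0$ and $\iota^\top Y^\dagger(0)=c_*$.

For any admissible $U$, apply Itô's formula to $Y\cdot X^\dagger-X\cdot Y^\dagger$. The terms containing $\mathbf Q$, $\mathbf G$ and $a_i$ cancel, leaving
$$\Big\langle D_0Y+\sum_{i\ge1}D_iZ_i,\ U^\dagger\Big\rangle=c_*x_0+\Big\langle U,\ B_0^\top Y^\dagger+\sum_{i\ge1}B_i^\top Z_i^\dagger\Big\rangle .$$
Add $\langle\mathbf RU,U^\dagger\rangle$ to both sides. Since $U$ and $U^\dagger$ are admissible and the transposed residual vanishes, we obtain
$$\langle r(U),U^\dagger\rangle=c_*x_0. \tag{A.11}$$

Given $(u_3,u_4)$, choose the other components of $U$ as in Lemma 3.1. By (A.11), for one $j\in\{3,4\}$,
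$$\|\nabla_{u_j}\hat J_j\|^2\ge\frac{c_*^2x_0^2}{2\|U^\dagger\|^2}.$$
Let $M_*$ bound the norms of the Hessians of $\hat J_3$ in $u_3$ and of $\hat J_4$ in $u_4$. Replacing $u_j$ by $u_j-M_*^{-1}\nabla_{u_j}\hat J_j$ lowers $\hat J_j$ by at least $\|\nabla_{u_j}\hat J_j\|^2/(2M_*)$. This proves (ii), with $c=c_*^2/(4M_*\|U^\dagger\|^2)$. ∎

The standard estimates for linear SDEs used above can be found in [16].
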